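\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GAP}{\mathrm{NG}}
\newcommand{\CNG}{\mathrm{CNG}}
\newcommand{\LFW}{\mathrm{LFW}}
\newcommand{\LNW}{\mathrm{LNW}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Nash Gap without Market Clearance:\\ Certifying Large-Scale Market Equilibrium from $m^{3/4}$ Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Nash Gap without Market Clearance}
\institute{}
\maketitle

\begin{abstract}
An approximate market equilibrium is of little use unless its quality can be checked.
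Ma et al.\ proved that the Nash Gap provides such a check: it is non-negative and vanishes exactly at equilibria.
Their theorem assumes homogeneous utilities and exact market clearance, and applying it takes a pass over all buyers.
We remove these three requirements.
We define the Capped Nash Gap, which characterizes equilibrium among all allocations, for all non-negative continuous concave utilities.
Up to an additive $O(\eps)$, it also bounds the Nash Gap of an explicit nearby outcome that clears the market.
It can be estimated from $\widetilde O(d(p)/\eps^2)$ random buyers, where $d(p)$ is an explicit function of the prices.
For $m$ goods of comparable value, $d(p)$ has order $m^{3/4}$.
We prove that for every price vector, every test of constant accuracy must inspect $d(p)^{1-o(1)}$ buyers.
In contrast, the measure of Ma et al.\ needs $\Omega(m)$ buyers, and every test that ignores the proposed allocation needs $m^{1-o(1)}$.

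\keywords{market equilibrium \and equilibrium measure \and Nash Gap \and sample complexity}
\end{abstract}

\section{Introduction}
\label{sec:intro}

A market equilibrium consists of prices and an allocation such that every buyer holds her favorite affordable bundle and supply meets demand.
It is a standard tool for fair division and for budget management in advertising.
The markets in these applications can be too large to write down, so their equilibria are approximated through abstractions \cite{kroer} or learned models \cite{ma}.
A learned model usually comes with no guarantee, and its output has to be checked afterwards.

Ma et al.\ \cite{ma} introduced the \emph{Nash Gap} for this purpose.
Their main theorem \cite[Theorem 2]{ma} concerns concave, continuous, non-negative and homogeneous (CCNH) utilities.
It says that if the allocation clears the market and the supply is worth the total budget, then the Nash Gap is non-negative, and it is zero exactly at equilibria.

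The hypothesis of market clearance is costly.
A learned allocation does not satisfy it, and no small sample of the $n$ buyers can confirm it.
Ma et al.\ therefore rescale each good by its total demand before evaluating the gap.
So although a training step of their network is independent of $n$, the evaluation reads every buyer.
Sampling helps only to a limited extent: with $m$ goods, their measure cannot be estimated from $o(m)$ buyers, and the number needed is unbounded as one price tends to zero (Proposition~\ref{prop:projection}).

This paper proves a Nash Gap theorem that needs no market clearance, and determines how many buyers such a theorem has to look at.
The main idea is to meet excess demand by capping the largest orders.
A few very large orders are hard to detect, but capping them harms only the few buyers who placed them.
Excess demand caused by many small orders is harmful, but it is visible in a small sample.
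The balance between these effects is described by a number $d(p)$ between $m^{3/4}/2$ and $m$, which equals $m^{3/4}$ at uniform prices.

Our contributions are as follows; see also Table~\ref{tab:summary}.
\begin{itemize}
\item We define the Capped Nash Gap and prove that it characterizes equilibrium without market clearance or homogeneity. It also bounds, with coefficient one, the Nash Gap of a nearby market-clearing outcome (Theorem~\ref{thm:main}).
\item We estimate it from $\widetilde O(d(p)/\eps^2)$ buyers, with no smoothness or boundedness assumption on the market (Theorem~\ref{thm:main}).
\item For every price vector, we show that $d(p)$ is optimal among all tests up to a factor $m^{o(1)}$. We also show that the saving over $m$ is impossible without looking at the allocation (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Number of buyers inspected at uniform prices and constant accuracy, for large $n$.}
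\label{tab:summary}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Certificate & Buyers & Reference\\
\midrule
Projected Nash Gap, computed exactly & $n$ & \cite{ma}\\
Projected Nash Gap, any estimator & at least $m/12$ & Proposition~\ref{prop:projection}\\
Any test that ignores the allocation & at least $m^{1-o(1)}$ & Theorem~\ref{thm:lower}(ii)\\
Capped Nash Gap & $O(m^{3/4}\log^2 m)$ & Theorem~\ref{thm:main}\\
Any test & at least $m^{3/4-o(1)}$ & Theorem~\ref{thm:lower}(i)\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}
\label{sec:related}

\paragraph{Measures of Market Equilibrium}
The closest work is \cite{ma}.
Its Nash Gap is the duality gap of the Eisenberg--Gale program \cite{eg,eisenberg}, whose dual is studied in \cite{cole,goktas}.
Ma et al.\ also give local error bounds under smoothness assumptions.
For allocations that do not clear, they characterize equilibrium by three numbers computed from exact total demands \cite[Proposition 5]{ma}.
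Nan, Gao and Kroer \cite{nan} prove quadratic growth of the dual in linear markets, and Garg, Tao and V\'egh \cite{gtv} compare Nash welfare with equilibrium for non-homogeneous utilities.
Barman and Echenique \cite{barman} decide in polynomial time whether an allocation is approximately Walrasian.
These works all assume access to the whole market.

\paragraph{Markets from Samples}
Hsu et al.\ \cite{hsu} study how prices computed on sampled buyers perform on new ones.
Liao, Gao and Kroer \cite{liao} give finite-sample bounds and confidence intervals for linear Fisher markets with sampled items.
In stochastic programming, a candidate solution is commonly assessed by solving a sampled problem \cite{mak}.
Such an assessment of the prices makes no use of a proposed allocation, so Theorem~\ref{thm:lower}(ii) applies to it.
The general question of whether verifying is cheaper than learning is studied in \cite{grsy}.

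\paragraph{Distribution Testing}
If each buyer spends her budget on one good, checking clearance is identity testing, which takes $\Theta(\sqrt m)$ samples in the worst case at constant accuracy \cite{paninski,vv,adk}.
We borrow several tools from this area: bounds tailored to the reference distribution \cite{vv}, quadratic statistics with a separate treatment of heavy and light parts \cite{batu,adk}, moment matching for Poisson mixtures \cite{rrss,wy}, and the $\chi^2$ method for mixtures \cite{ingster,paninski}.
Capping orders is the classical uniform rationing rule \cite{sprumont}.
To our knowledge, the resulting certificate, the quantity $d(p)$ and the exponent $3/4$ are new.

\section{Contextual Market Modelling}
\label{sec:model}

There are $n$ buyers and $m$ divisible goods.
Buyer $i$ has a budget $B_i>0$ and a utility $u_i:\bbR^m_+\to\bbR_+$, both determined by her context.
Good $j$ has supply $Y_j>0$.
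We assume only that each $u_i$ is continuous and non-decreasing, that $u_i(\ones)>0$, and that
\begin{equation}
\label{eq:subhom}
u_i(tv)\ge t\,u_i(v)\qquad\text{for all }v\in\bbR^m_+,\ t\in[0,1].
\end{equation}
Every non-negative concave function on $\bbR^m_+$ is non-decreasing and satisfies \eqref{eq:subhom}, so CCNH utilities are a special case.

Throughout, prices are positive and satisfy the \emph{price constraint} $\sum_jp_jY_j=\sum_iB_i$.
Given the total budget, this constraint can be enforced by rescaling $p$, without inspecting any buyer.

It is convenient to change units.
Let $w_i=B_i/\sum_kB_k$.
Measure the amount of good $j$ held by buyer $i$ in multiples of $w_iY_j$, and replace $p_j$ by $p_jY_j/\sum_kB_k$.
The assumptions on $u_i$ are preserved.
Now every buyer has budget $1$, and $\sum_jp_j=1$.
Write $\E$ for the average over a buyer $i$ drawn with probability $w_i$.
An allocation $x\in\bbR^{n\times m}_+$ \emph{clears the market} if $\E x_i=\ones$.
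The fixed-price utility of buyer $i$ is
\[
\tilde u_i(p)=\max\{u_i(v): v\in\bbR^m_+,\ \ip pv\le1\}\in(0,\infty).
\]
The pair $(x,p)$ is a \emph{market equilibrium} if $x$ clears the market and every $x_i$ attains this maximum.

Our algorithm knows $p$ and draws independent buyers from $w$.
For each of them it reads $x_i$, for instance from an allocation network, and evaluates $u_i$ and $\tilde u_i$ once.
If only uniform samples are available, rejection sampling costs an extra factor of the largest budget over the average budget.
Logarithms are natural, $z_+=\max\{z,0\}$, and $\log^+z=(\log z)_+$.

For CCNH utilities, the Nash Gap of \cite{ma} is $\GAP(x,p)=\LFW(p)-\LNW(x)$, where $\LFW(p)=\E\log\tilde u_i(p)$ and $\LNW(x)=\E\log u_i(x_i)$.
For positive prices, the theorem we strengthen reads as follows.

\begin{theorem}[Ma et al.\ \cite{ma}]
\label{thm:ma}
Suppose that the utilities are CCNH and that $x$ clears the market. Then $\GAP(x,p)\ge0$, with equality exactly when $(x,p)$ is a market equilibrium.
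\end{theorem}

For other allocations, \cite{ma} evaluates the \emph{projected Nash Gap} $\GAP(\tilde x,p)$, where $\tilde x_{ij}=x_{ij}/\E x_{ij}$.
This quantity is sensitive to rare buyers.

\begin{proposition}
\label{prop:projection}
Fix $m\ge5$, a price vector $p$ with least entry $p_{\min}$, and $n\ge1/p_{\min}$.
An algorithm that distinguishes equilibria from pairs with $\GAP(\tilde x,p)>1$ with success probability $2/3$ must inspect at least $1/(12p_{\min})\ge m/12$ buyers.
\end{proposition}

All proofs are in Appendix~\ref{app:proofs}.

\section{The Capped Nash Gap}
\label{sec:method}

We first write the Nash Gap as an average of non-negative terms.
We then add terms that take the place of market clearance, and finally describe how to estimate their sum.

\subsection{Problem Reformulation}

For a bundle $v$ of cost $s=\ip pv$, let
\[
r_i(v,p)=\log\frac{\tilde u_i(p)}{s\,u_i(v/s)},\qquad g_i(v,p)=r_i(v,p)+s-1 .
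\]
Both are $+\infty$ if $s=0$ or $u_i(v/s)=0$.

\begin{definition}[Nash Gap for general utilities]
$\GAP(x,p)=\E\, r_i(x_i,p)$.
\end{definition}

For a homogeneous utility we have $s\,u_i(v/s)=u_i(v)$, so this agrees with the definition above.
In general,
\begin{equation}
\label{eq:split}
g_i(v,p)=\log\frac{\tilde u_i(p)}{u_i(v/s)}+(s-1-\log s).
\end{equation}
Thus a small $g_i$ means that the bundle costs about one budget and is nearly optimal once scaled to cost exactly one.
This elementary identity already removes homogeneity from Theorem~\ref{thm:ma}.

\begin{proposition}
\label{prop:individual}
We have $g_i(v,p)\ge0$, with equality exactly when $\ip pv=1$ and $u_i(v)=\tilde u_i(p)$.
If $x$ clears the market, then $\GAP(x,p)=\E g_i(x_i,p)\ge0$, with equality exactly when $(x,p)$ is a market equilibrium.
\end{proposition}

\subsection{Replacing Market Clearance}

Removing market clearance is the substantial step, and its cost depends on the prices.

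\begin{definition}[Effective dimension]
The effective dimension $d=d(p)$ is the positive solution of
\begin{equation}
\label{eq:d}
\sum_{j=1}^m\min\{d^3,\,p_j^{-2}\}=d^4 .
\end{equation}
\end{definition}

\begin{proposition}
\label{prop:d}
The solution exists, is unique, and satisfies
\[
\max\{1,\,m^{3/4}/2\}\le d(p)\le\min\Big\{m,\ \Big(\sum\nolimits_jp_j^{-2}\Big)^{1/4}\Big\}.
\]
It equals $m^{3/4}$ at uniform prices. It is at least $m/2$ if half of the prices are at most $m^{-3/2}$.
\end{proposition}

In particular, $d(p)=\Theta(m^{3/4})$ whenever all prices are $\Omega(1/m)$.
Fix an accuracy $\eps\in(0,1/4]$ and set
\[
\Lambda=1+\log\frac m{\eps^2},\qquad K=4d\Lambda,\qquad
\calC=\{2^rK: r=0,1,\dots,\lceil\log_2(1/\eps)\rceil\},\qquad
\omega_j=\min\{1,d^3p_j^2\}.
\]
Given any allocation $x$, let $\bar x_i=x_i$ if $\ip p{x_i}\le2$, and let $\bar x_i=2x_i/\ip p{x_i}$ otherwise.
The spending of buyer $i$, the demand for good $j$, and the demand for good $j$ under a cap $c$ are
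\[
s_i=\ip p{\bar x_i}\le2,\qquad y_j=\E\bar x_{ij},\qquad f_j(c)=\E\min\{\bar x_{ij},c\}.
\]

\begin{definition}[Capped Nash Gap]
Let
\begin{align*}
I&=\E\min\{g_i(\bar x_i,p),\Lambda\}, & S&=(1-\E s_i)_+,\\
T&=\max_{j}\ \max_{c\in\calC}\ \frac Kc\,\big(f_j(c)-1\big)_+, & Q&=\sum\nolimits_j\omega_j(y_j-1)^2 .
\end{align*}
The Capped Nash Gap is
\[
\CNG_\eps(x,p)=I+S+2T+\frac Q{4\eps K}.
\]
\end{definition}

The term $I$ measures individual suboptimality and $S$ measures unspent money.
The term $T$ measures the excess demand that survives a cap, and $Q$ is a weighted squared clearing error.

The outcome that $\CNG_\eps$ certifies is obtained by capping, scaling slightly, and sharing what is left in proportion to budgets.

\begin{definition}[Rationed pair]
Let $\eta=\eps+T$ and $\kappa=(1-\eps)/(1+\eta)$.
If $y_j\le1+\eta$, let $c_j=\infty$. Otherwise let $c_j$ be the solution of $f_j(c_j)=1+\eta$.
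The rationed pair $(x',p')$ is
\[
x'_{ij}=\kappa\min\{\bar x_{ij},c_j\}+1-\kappa f_j(c_j),\qquad p'_j=(1-\eps)p_j+\frac\eps m .
\]
\end{definition}

The cap is well defined because $f_j$ is continuous, starts at $0$, and increases strictly until it reaches $y_j$.
Like the projection $\tilde x$, the allocation $x'$ depends on all buyers.
It is needed only when the goods are handed out, and the certificate never computes it.

\subsection{Extracting an Estimator}

Algorithm~\ref{alg} estimates $I$, $S$ and $T$ by sample averages.
For $Q$ it multiplies estimates from two independent batches.
Independent samples are used in the same way for the quadratic penalty in the training loss of \cite{ma}.

\begin{algorithm}[ht]
\caption{Estimating the Capped Nash Gap}
\label{alg}
\KwIn{Prices $p$, a buyer sampler, accuracy $\eps\in(0,1/4]$, failure probability $\delta\in(0,1)$.}
Draw $N_1=\lceil192K\eps^{-2}\log(12m/(\eps\delta))\rceil$ buyers. Compute $\hat I,\hat S,\hat T$ with the sample average in place of $\E$.\\
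Draw two fresh batches of $N_0=\lceil100d/\eps^2\rceil$ buyers each. Let $a,a'$ be the batch averages of $\bar x_i$, and compute $\sum_j\omega_j(a_j-1)(a'_j-1)$.\\
Let $\hat Q$ be the median of $2\lceil4\log(2/\delta)\rceil+1$ independent runs of line 2.\\
\Return $\hat G=\hat I+\hat S+2\hat T+\hat Q/(4\eps K)$.
\end{algorithm}

\section{Performance of the Certificate}
\label{sec:performance}

\subsection{Properties of the Capped Nash Gap}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Consider any market as in Section~\ref{sec:model}, any allocation $x\in\bbR^{n\times m}_+$, any price vector $p$ and any $\eps\in(0,1/4]$. Write $G=\CNG_\eps(x,p)$.
\begin{enumerate}
\item[(i)] $G\ge0$, and $G=0$ exactly when $(x,p)$ is a market equilibrium.
\item[(ii)] If $x$ clears the market and no buyer spends more than twice her budget, then $G\le\GAP(x,p)$.
\item[(iii)] The rationed pair clears the market, satisfies the price constraint, and has
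\[
0\le\GAP(x',p')\le G+6\eps .
\]
Moreover, $\|p'-p\|_1\le2\eps$ and $\E\sum_jp_j|x'_{ij}-\bar x_{ij}|\le4G+12\eps$.
\item[(iv)] Algorithm~\ref{alg} inspects
\[
O\Big(\frac{d(p)}{\eps^2}\log^2\frac m{\eps\delta}\Big)
\]
buyers, and $|\hat G-G|\le G/2+\eps$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

Part (i) is the conclusion of Theorem~\ref{thm:ma} without its two hypotheses.
Parts (ii) and (iii) tie the new measure to the Nash Gap in both directions, with constants that do not depend on the market.
Together with (iv), they give a confidence bound.

\begin{corollary}
\label{cor:test}
With probability at least $1-\delta$, we have $\GAP(x',p')\le2\hat G+8\eps$.
The test that accepts when $\hat G\le\eps$ accepts any given equilibrium, and rejects any given pair with $\GAP(x',p')>10\eps$, with probability at least $1-\delta$.
\end{corollary}

For CCNH utilities, the same bound $2\hat G+8\eps$ applies to the Log Nash Welfare lost by $x'$, because $\LFW(p')\ge\LNW(x'')$ for every clearing allocation $x''$.

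Here is an informal account of the exponent, for uniform prices and constant $\eps$, ignoring logarithms.
With $N$ buyers one can estimate $Q$ to within $m^{3/2}/N$, which bounds the number of overdemanded goods.
The same buyers reveal the demand for every good under a cap of about $N$.
If this capped demand is small, rationing one good harms only a $1/N$ share of the buyers.
The total share harmed is then $m^{3/2}/N^2$, which is small once $N\gg m^{3/4}$.

\subsection{Lower Bounds for General Certificates}

No other measure or rationing rule can do substantially better.
To show this, we ask a test to reject only when the prices are so wrong that no allocation can make up for them.

\begin{definition}[Certifier]
In a CCNH market, a pair $(x,p)$ is \emph{$A$-bad} if $\GAP(x'',p'')\ge A$ for every clearing allocation $x''$ and every $p''$ on the segment from $p$ to $\ones/m$.
An \emph{$A$-certifier for $p$} is a randomized algorithm that knows $p$ and all budgets and adaptively inspects buyers of its choice, learning $u_i$ and $x_i$ for each.
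It must accept each equilibrium $(x,p)$, and reject each $A$-bad pair $(x,p)$, with probability at least $2/3$.
\end{definition}

By Corollary~\ref{cor:test}, for every fixed $A>0$ there is an $A$-certifier that inspects $O(d(p)\log^2m)$ buyers.

\begin{theorem}
\label{thm:lower}
For every $A>0$ there are constants $C$ and $m_0$ such that the following holds for all $m\ge m_0$, every price vector $p$, and all sufficiently large $n$.
\begin{enumerate}
\item[(i)] Every $A$-certifier for $p$ inspects at least $d(p)\,e^{-C\sqrt{\log m}}$ buyers in the worst case.
\item[(ii)] If an inspection reveals $u_i$ but not $x_i$, it inspects at least $m\,e^{-C\sqrt{\log m}}$ buyers in the worst case.
\end{enumerate}
Both bounds hold even when all budgets are equal and every utility is linear or Leontief.
\end{theorem}

At any fixed accuracy, the number of buyers needed to certify an equilibrium with prices $p$ is therefore $d(p)^{1\pm o(1)}$, uniformly in $p$.

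\section{Conclusions and Future Work}
\label{sec:conclusions}

The Nash Gap theorem extends to allocations that do not clear the market and to utilities that are not homogeneous.
In its extended form it can be checked on about $d(p)$ buyers, and this is optimal for every price vector.

Some questions remain open.
Our bounds differ by a factor $e^{O(\sqrt{\log m})}$, and we do not claim that the dependence on $\eps$ is optimal.
The certificate is also conservative: at uniform prices, its last term is at most $\eps$ only when the root mean square clearing error is at most $4\eps\sqrt\Lambda\,m^{-1/8}$.
It would be useful to know the best trade-off between this tolerance and the sample size.
Finally, the lower bound uses perfect complements, and we do not know the exponent for CES utilities with a fixed positive elasticity of substitution.

\appendix
\section{Omitted Proofs}
\label{app:proofs}

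\subsection{Proof of Proposition~\ref{prop:projection}}

Let $p_1=p_{\min}$ and take equal budgets.
In the first instance every buyer has utility $\min_jv_j$ and bundle $\ones$. This is an equilibrium.

The second instance changes a random set of $\lceil3p_1n\rceil$ buyers, who form a fraction $\theta\in[3p_1,4p_1]$ of the market. Note that $\theta<1$.
Each of them has utility $v_1$ and holds $1/p_1$ units of good $1$ and nothing else.
The demand for good $1$ is $1-\theta+\theta/p_1\ge3$.
Every bundle is optimal at $p$, and the projection divides every buyer's utility by this demand.
Hence $\GAP(\tilde x,p)\ge\log3>1$.

An algorithm that makes $N$ inspections meets a changed buyer with probability at most $4p_1N$, and this probability must be at least $1/3$. \qed

\subsection{Proof of Proposition~\ref{prop:individual}}

The bundle $v/s$ is affordable, so the first term of \eqref{eq:split} is non-negative.
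The second term is non-negative and vanishes only at $s=1$. This proves the first claim.

If $x$ clears the market, then $\E\ip p{x_i}=1$, and so $\E r_i=\E g_i$.
If all $g_i$ vanish, the pair is an equilibrium.
Conversely, at an equilibrium the costs are at most $1$ and have mean $1$. They therefore all equal $1$, and all $g_i$ vanish. \qed

\subsection{Proof of Proposition~\ref{prop:d}}

The function $\phi(z)=\sum_j\min\{z^{-1},z^{-4}p_j^{-2}\}$ decreases continuously and strictly from $\infty$ to $0$, and \eqref{eq:d} says that $\phi(d)=1$.
So $d$ exists and is unique. Since $\phi(1)=m$, we have $d\ge1$.
The two upper bounds follow by keeping one side of each minimum in \eqref{eq:d}.

At least $m/2$ prices are at most $2/m$. Hence $d^4\ge\frac m2\min\{d^3,m^2/4\}$, which gives $d\ge m^{3/4}/2$.
The uniform case follows by substitution.
Finally, a good with $p_j\le m^{-3/2}$ contributes $d^3$ to \eqref{eq:d}, because $d\le m$. This gives the last claim. \qed

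\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Parts (i) and (ii).}
Under the hypothesis of (ii) we have $\bar x=x$, $y=\ones$, $\E s_i=1$ and $f_j\le1$.
Thus $S=T=Q=0$, and $G=I\le\E g_i(x_i,p)=\GAP(x,p)$.

All four terms of $G$ are non-negative.
An equilibrium satisfies the hypothesis of (ii), so it has $G=0$ by Proposition~\ref{prop:individual}.
Conversely, let $G=0$.
Since $I=0$, each $\bar x_i$ is optimal and costs $1$. In particular $\bar x_i=x_i$.
Since $Q=0$ and all $\omega_j$ are positive, $x$ clears the market.

\subsubsection{Part (iii).}
By construction, $\E x'_i=\ones$, $\sum_jp'_j=1$ and $\|p'-p\|_1\le2\eps$.
Proposition~\ref{prop:individual} gives $\GAP(x',p')\ge0$.
Let $\tau_i=\min\{1,\min_jc_j/\bar x_{ij}\}\in(0,1]$, with $c_j/0=\infty$.
Since $\kappa f_j(c_j)\le1-\eps$,
\begin{equation}
\label{eq:dominate}
x'_i\ge\kappa\tau_i\bar x_i+\eps\ones .
\end{equation}
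We bound the loss of each buyer in terms of $\tau_i$, and then the average effect of the caps.

\begin{lemma}
\label{lem:buyer}
For every buyer $i$,
\[
r_i(x'_i,p')\le4\eps+\eta+(1-s_i)+\min\{g_i(\bar x_i,p),\Lambda\}+\min\{\log(1/\tau_i),\Lambda\}.
\]
\end{lemma}

\begin{proof}
Drop the index $i$, and let $s'=\ip{p'}{x'}$. By \eqref{eq:dominate}, $s'\ge\eps$. We prove two bounds on $r(x',p')$.

For the first, we may assume that $g(\bar x,p)$ is finite.
If $v$ is affordable at $p'$, then $(1-\eps)v$ is affordable at $p$.
By \eqref{eq:subhom}, $\tilde u(p')\le\tilde u(p)/(1-\eps)$.
By \eqref{eq:dominate} and $p'\ge(1-\eps)p$, the number $\lambda=(1-\eps)\kappa\tau s/s'$ is at most $1$, and $x'/s'\ge\lambda\bar x/s$.
Monotonicity and \eqref{eq:subhom} give
\[
s'u(x'/s')\ge(1-\eps)\kappa\tau\,s\,u(\bar x/s).
\]
Since $-\log((1-\eps)^2\kappa)=-3\log(1-\eps)+\log(1+\eta)\le4\eps+\eta$, we obtain
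\[
r(x',p')\le4\eps+\eta+(1-s)+g(\bar x,p)+\log(1/\tau).
\]

For the second bound, every bundle affordable at $p'$ is at most $(m/\eps)\ones$, so $\tilde u(p')\le(m/\eps)u(\ones)$.
Also $s'u(x'/s')\ge s'u((\eps/s')\ones)\ge\eps u(\ones)$.
Therefore
\[
r(x',p')\le\log(m/\eps^2)=\Lambda-1\le(1-s)+\Lambda .
\]
Take the smaller of the two bounds, and use that $z\mapsto\min\{z,\Lambda\}$ is subadditive on $[0,\infty]$. \qed
\end{proof}

\begin{lemma}
\label{lem:caps}
$\E\min\{\log(1/\tau_i),\Lambda\}\le\eta+Q/(4\eps K)$.
\end{lemma}

\begin{proof}
The left side is at most $\sum_j\ell_j$, where $\ell_j=\E\min\{\log^+(\bar x_{ij}/c_j),\Lambda\}$.
If $c_j=\infty$, then $\ell_j=0$. So suppose that $c_j$ is finite.
Since $f_j(K)\le1+T<1+\eta=f_j(c_j)$, we have $c_j>K$.

From $\log^+z\le(z-1)_+$ and $z-\eta\le z^2/(4\eta)$, we get
\begin{equation}
\label{eq:loss1}
\ell_j\le\frac{y_j-f_j(c_j)}{c_j}=\frac{y_j-1-\eta}{c_j}\le\frac{(y_j-1)^2}{4\eps K}.
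\end{equation}

We also claim that
\begin{equation}
\label{eq:loss2}
\ell_j\le4\Lambda\eta/K=\eta/d .
\end{equation}
Suppose first that $2c_j\le\max\calC$, and choose $c\in\calC$ with $2c_j\le c\le4c_j$.
For all $z\ge0$,
\[
\min\{\log^+(z/c_j),\Lambda\}\le\Lambda\,\frac{\min\{z,c\}-\min\{z,c_j\}}{c_j}.
\]
For $z\le c$ this follows from $\Lambda\ge1$, and for $z>c$ the right side is at least $\Lambda$.
Hence
\[
\ell_j\le\frac{\Lambda(f_j(c)-1)}{c_j}\le\frac{\Lambda cT}{Kc_j}\le\frac{4\Lambda\eta}K .
\]
Suppose instead that $2c_j>\max\calC\ge K/\eps$. Then
\[
\ell_j\le\Lambda\Pr[\bar x_{ij}>c_j]\le\frac{\Lambda f_j(c_j)}{c_j}\le\frac{2\eps\Lambda(1+\eta)}K\le\frac{4\Lambda\eta}K .
\]
This proves \eqref{eq:loss2}.

A good with $\omega_j<1$ contributes $d^3$ to \eqref{eq:d}, so there are at most $d$ such goods.
Apply \eqref{eq:loss2} to them and \eqref{eq:loss1} to the goods with $\omega_j=1$. \qed
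\end{proof}

Average Lemma~\ref{lem:buyer} over the buyers and apply Lemma~\ref{lem:caps}. Since $\eta=\eps+T$,
\[
\GAP(x',p')\le4\eps+2\eta+S+I+\frac Q{4\eps K}=G+6\eps .
\]

It remains to bound the distance between the allocations.
We have $1-\kappa\le\eps+\eta$ and $1-\tau_i\le\min\{\log(1/\tau_i),\Lambda\}$.
By \eqref{eq:dominate} and Lemma~\ref{lem:caps},
\[
\E\sum\nolimits_jp_j(\bar x_{ij}-x'_{ij})_+\le2\,\E(1-\kappa\tau_i)\le2\Big(3\eps+2T+\frac Q{4\eps K}\Big).
\]
Also $\E\ip p{x'_i-\bar x_i}=1-\E s_i\le S$.
The identity $|z|=z+2(-z)_+$ now gives the bound $4G+12\eps$.

\subsubsection{Part (iv).}
The sample size can be read off Algorithm~\ref{alg}. The accuracy follows from two lemmas.

\begin{lemma}
\label{lem:averages}
With probability at least $1-\delta/2$,
\[
|\hat I-I|\le I/2+\eps/4,\qquad|\hat S-S|\le\eps/4,\qquad|\hat T-T|\le T/2+\eps/8 .
\]
\end{lemma}

\begin{proof}
By Bernstein's inequality, the average of $N_1$ i.i.d.\ variables in $[0,1]$ with mean $\mu$ deviates from $\mu$ by more than $t$ with probability at most $2\exp(-N_1t^2/(2\mu+t))$.
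We apply this three times.
\begin{itemize}
\item For $\min\{g_i(\bar x_i,p),\Lambda\}/\Lambda$, take $t=(I/2+\eps/4)/\Lambda$. Then $2\mu\le4t$, so $t^2/(2\mu+t)\ge\eps/(20\Lambda)$.
\item For $s_i/2$, take $t=\eps/8$. Then $t^2/(2\mu+t)\ge\eps^2/192$.
\item For $\min\{\bar x_{ij},c\}/c$ with $c\in\calC$, take $t=\sigma/K$, where $\sigma=T/2+\eps/8$. The definition of $T$ gives $\mu\le1/c+T/K\le(1+2\sigma)/K$. Hence
\[
\frac{t^2}{2\mu+t}\ge\frac{\sigma^2}{K(2+5\sigma)}\ge\frac{\eps^2}{192K},
\]
because $\sigma^2/(2+5\sigma)$ is increasing and $\sigma\ge\eps/8$.
\end{itemize}
Since $K\ge4\Lambda$, each of these estimates fails with probability at most $2\exp(-N_1\eps^2/(192K))\le\eps\delta/(6m)$.
There are $2+m|\calC|\le3m/\eps$ of them.
If none fails, every $(K/c)f_j(c)$ is estimated to within $\sigma$, and the three claims follow. \qed
\end{proof}

\begin{lemma}
\label{lem:quadratic}
With probability at least $1-\delta/2$, we have $|\hat Q-Q|\le Q/2+\eps^2K$.
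\end{lemma}

\begin{proof}
Write $\ip vz_\omega=\sum_j\omega_jv_jz_j$, $\Delta=y-\ones$ and $Z=\sum_j\omega_j^2y_j^2/p_j^2$.
We have $\omega_j/p_j^2=\min\{p_j^{-2},d^3\}$, $\omega_j\le1$ and $y_j^2\le2+2\Delta_j^2$. So \eqref{eq:d} gives
\begin{equation}
\label{eq:Z}
Z\le2d^4+2d^3Q .
\end{equation}
Let $X,X'$ be independent copies of $\bar x_i$.
Each costs at most $2$, so $\sum_jp_j^2X_jX'_j\le4$. By Cauchy--Schwarz,
\begin{align*}
\E\ip\Delta X_\omega^2&\le\E\Big[\sum_jp_jX_j\cdot\sum_j\frac{\omega_j^2\Delta_j^2X_j}{p_j}\Big]\le2\sum_j\omega_j\Delta_j^2\,\frac{\omega_jy_j}{p_j}\le2Q\sqrt Z,\\
\E\ip X{X'}_\omega^2&\le\E\Big[\sum_jp_j^2X_jX'_j\cdot\sum_j\frac{\omega_j^2X_jX'_j}{p_j^2}\Big]\le4Z .
\end{align*}
Centering $X$, and then $X'$, does not increase these second moments.

In one run of line 2, write $a=y+\xi$ and $a'=y+\xi'$. The error of the run is
\[
\ip\Delta\xi_\omega+\ip\Delta{\xi'}_\omega+\ip\xi{\xi'}_\omega .
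\]
These three terms have mean zero and are uncorrelated.
The first two have variance at most $2Q\sqrt Z/N_0$ each, and the third has variance at most $4Z/N_0^2$.
With $\beta=\sqrt Z/N_0$, the mean squared error is thus at most $4Q\beta+4\beta^2$.

Let $h=Q/2+\eps^2K$, so that $Q\le2h$ and $\eps^2d\le h$. By \eqref{eq:Z},
\[
\beta^2\le10^{-4}\,(2\eps^4d^2+2\eps^4dQ)\le6\cdot10^{-4}h^2 .
\]
Hence $\beta\le0.03h$, and the mean squared error is at most $h^2/4$.
By Chebyshev's inequality, one run errs by more than $h$ with probability at most $1/4$.
By Hoeffding's inequality, the median of at least $8\log(2/\delta)$ runs does so with probability at most $\delta/2$. \qed
\end{proof}

Adding the four errors with the weights $1$, $1$, $2$ and $1/(4\eps K)$ gives $|\hat G-G|\le G/2+\eps$.
This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Corollary~\ref{cor:test}}

On the event in Theorem~\ref{thm:main}(iv), we have $G\le2\hat G+2\eps$, and $\hat G\le\eps$ if $G=0$.
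The claims follow from parts (i) and (iii). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We build two random markets, called Yes and No.
The first is always at equilibrium.
In the second, many buyers need a small hidden set of overdemanded goods.
Matching moments conceal this set among the small orders, and rare large orders conceal the resulting error in total demand.
We begin with a standard moment-matching construction.

\begin{lemma}
\label{lem:moments}
Let $R\ge2$ and let $L\ge1$ be an integer.
There are random variables $U\in[0,1]$ and $V\in[0,1]\cup\{R\}$ such that $\gamma:=\Pr[V=R]\ge(2eR)^{-L}$ and, whenever $0\le2aR\le1$, the mixtures $\Poi(aU)$ and $\Poi(aV)$ are within total variation distance $(2aR)^{L+1}$.
\end{lemma}

\begin{proof}
Lagrange interpolation gives numbers $b_0,\dots,b_L$ with $\varphi(R)=\sum_lb_l\varphi(l/L)$ for all polynomials $\varphi$ of degree at most $L$.
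They satisfy $|b_l|\le(RL)^L/(l!\,(L-l)!)$.
Thus $\sum_lb_l=1$ and $\sum_l|b_l|\le(2RL)^L/L!\le(2eR)^L$.

Put $\gamma=1/\sum_l(b_l)_+$.
Let $U=l/L$ with probability $\gamma(b_l)_+$.
Let $V=R$ with probability $\gamma$, and $V=l/L$ with probability $\gamma(-b_l)_+$.
The moments of $U$ and $V$ agree up to order $L$, and their moments of order $l$ always differ by at most $R^l$.
Expanding $e^{-az}(az)^\nu/\nu!$ in powers of $z$, we bound the distance by
\[
\sum_{\nu+\nu'>L}\frac{(aR)^{\nu+\nu'}}{\nu!\,\nu'!}=\sum_{l>L}\frac{(2aR)^l}{l!}\le(2aR)^{L+1}.
\]
\qed
\end{proof}

\subsubsection{Parameters.}
All asymptotic statements below are for $m\to\infty$ with $A$ fixed, uniformly in $p$.
Let $D=d(p)$ in part (i) and $D=m$ in part (ii). Set
\[
R=e^{3A+7},\qquad L=\lceil\sqrt{2\log m}\,\rceil,\qquad M=10\log m,\qquad H=\sum_{j=1}^m\frac1j,\qquad\theta=m^{-3},
\]
and take $U,V,\gamma$ from Lemma~\ref{lem:moments}.
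Order the goods so that $p_1\le\dots\le p_m$.

In part (i), equation \eqref{eq:d} gives an index $k_0$ with $k_0\min\{d^3,p_{k_0}^{-2}\}\ge d^4/H$.
In part (ii), let $k_0=\lceil m/2\rceil$.
Put $\pi=p_{k_0}$, $k=\lfloor k_0/(20R)\rfloor$, $J=\{1,\dots,k\}$ and $P=\sum_{j\in J}p_j$.
For large $m$,
\begin{equation}
\label{eq:J}
P\le\frac km\le\frac1{20R},\qquad k\ge\frac D{40RH},\qquad D\pi\le2,\qquad\text{and in part (i)}\quad\frac k{\pi^2}\ge\frac{d^4}{40RH}.
\end{equation}
For the third claim, we have $d\pi\le\sqrt{mH}/d=o(1)$ in part (i), and $\pi\le2/m$ in part (ii).
Finally, let
\[
W=\frac{\gamma D}{\log^2m},\qquad\rho=\frac{4W}{\gamma k}.
\]
Then $W\to\infty$, $W=o(m)$, $\rho=o(1)$, and $WM\pi\le1$ for large $m$.
We show that no certifier can manage with
\begin{equation}
\label{eq:N}
N\le We^{-L}/(2R)
\end{equation}
inspections. This suffices, because the right side is at least $De^{-C\sqrt{\log m}}$ for a constant $C=C(A)$.

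\subsubsection{The two markets.}
Draw parameters $(\mu_j,h_j)$ independently for $j\in J$.
\begin{itemize}
\item In the Yes market, $\mu_j\sim U$ and $h_j=1-\mu_j$.
\item In the No market, do the same with probability $1-2\rho$. With probability $\rho$, take $\mu_j\sim U$ and $h_j=2(1-\mu_j)$. With probability $\rho$, take $\mu_j\sim V$ and $h_j=0$.
\end{itemize}
Fix the parameters.
A random \emph{order} is light or heavy, each with probability $1/2$.
Given its kind, it has independent coordinates on $J$:
\[
v_j=2W\,\Poi(\mu_j/W)\quad\text{(light)},\qquad\qquad v_j=\frac2{Mp_j}\,\Poi(Mp_jh_j)\quad\text{(heavy)}.
\]
Thus $v_j$ has mean $\mu_j+h_j$.
Let $\sigma=\sum_{j\in J}p_jv_j$, and call the order \emph{valid} if $\sigma\le1$.
Complete a valid order by setting $v_j=(1-\sigma)/(1-P)$ for $j\notin J$. Then $\ip pv=1$.

For either kind, $\sigma$ is a weighted sum of independent Poisson variables.
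The weights are at most $2/M$, and the mean of $\sigma$ is at most $2RP\le1/10$.
Since $e^z-1\le(e-1)z$ on $[0,1]$, we get $\E e^{M\sigma/2}\le e^{(e-1)M/20}\le e^{M/10}$. Therefore
\begin{equation}
\label{eq:overflow}
\Pr[\sigma>1]\le\E[\sigma;\ \sigma>1]\le\E e^{M(\sigma-1)/2}\le m^{-4}.
\end{equation}

The number of possible valid orders is bounded independently of the parameters.
For each valid order of probability $\alpha$, create $\lfloor n(1-\theta)\alpha\rfloor$ buyers who hold its bundle $v$.
The remaining $n_0$ buyers are \emph{spare}.
By \eqref{eq:overflow}, $\theta n\le n_0\le2\theta n$ for large $n$.

A buyer with a light order $v$ has the Leontief utility $u(z)=\min_{j:v_j>0}z_j/v_j$.
Heavy and spare buyers have the linear utility $u(z)=\ip pz$.
All budgets are equal, and the buyers are numbered in uniformly random order.
In the No market, each spare buyer holds $\ones$.
In the Yes market, the spare buyers share equally the part of the total supply $n\ones$ that the others do not hold.

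\subsubsection{The Yes market is at equilibrium.}
For $j\in J$ we have $\E[v_j;\text{valid}]\le\mu_j+h_j=1$.
For $j\notin J$, the identity $\E\sigma=P$ and \eqref{eq:overflow} give
\[
\E[v_j;\text{valid}]=\frac{1-P+\E[\sigma-1;\ \sigma>1]}{1-P}\le1+\theta .
\]
So the buyers who are not spare hold at most $n(1-\theta)(1+\theta)\le n$ of each good.
The spare bundle is therefore non-negative, and the market clears.
The spare bundle costs $(n-(n-n_0))/n_0=1$.
In both markets, then,
\begin{equation}
\label{eq:unit}
\ip p{x_i}=u_i(x_i)=\tilde u_i(p)=1\qquad\text{for every buyer }i .
\end{equation}
In particular, $(x,p)$ is an equilibrium of the Yes market.

\subsubsection{The No market is $A$-bad with probability $1-o(1)$.}
Let $J^*=\{j\in J:\mu_j=R\}$.
Its size is binomial with mean $k\rho\gamma=4W$, so $W\le|J^*|\le7W$ with probability $1-o(1)$. Assume that this holds.
Let $q^*$ be the uniform distribution on $J^*$, and let $q=(p+q^*)/2$.

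For a light order, $\ip{q^*}v$ is distributed as $2R\,\Poi(\lambda)/\lambda$, where $\lambda=R|J^*|/W\ge R$.
By Chebyshev's inequality, it is at least $R$ with probability at least $1-4/R$.
Hence a fraction at least $\frac12(1-4/R)-2\theta\ge\frac13$ of the buyers are light and satisfy
\[
\tilde u_i(q)=1/\ip q{x_i}\le2/R .
\]
Every buyer satisfies $\tilde u_i(q)\le2$, by \eqref{eq:unit} and $q\ge p/2$.
By Proposition~\ref{prop:individual}, every clearing allocation $x''$ therefore has
\[
\LNW(x'')\le\LFW(q)\le\log2-\tfrac13\log R .
\]

Let $y$ be the average bundle in the No market.
Then $\ip py=1$. Also $y_j\le R+1$ on $J^*$, and $y_j\le3$ elsewhere.
Since $|J^*|=o(m)$, we have $\ip{\ones/m}y\le4$.
So $\ip{p''}y\le4$ for every $p''$ on the segment from $p$ to $\ones/m$.
By \eqref{eq:unit} and homogeneity, $\tilde u_i(p'')\ge1/\ip{p''}{x_i}$, and Jensen's inequality gives $\LFW(p'')\ge-\log4$.
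Thus
\[
\GAP(x'',p'')\ge\tfrac13\log R-\log8\ge A .
\]

\subsubsection{The two markets are indistinguishable.}
Because the numbering is random, $N$ adaptive inspections can be simulated from $N$ buyers drawn without replacement.
This sample is within total variation distance $N^2/n+2\theta N$ of $N$ independent orders.
That distance is $o(1)$ for large $n$, since $N\le m$.

We can only help the algorithm by giving it $N$ light orders and $N$ heavy orders.
For each good and each kind, the $N$ Poisson counts are uniformly multinomial given their sum, whatever the parameters.
So it suffices to compare the laws of the sums
\[
\Gamma_j\sim\Poi(N\mu_j/W),\qquad\Xi_j\sim\Poi(NMp_jh_j)\qquad(j\in J),
\]
which are independent given the parameters.

Define a hybrid law by replacing $V$ with $U$ in the third case of the No market.
Apply Lemma~\ref{lem:moments} with $a=N/W$, so that $2aR\le e^{-L}$ by \eqref{eq:N}.
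It shows that the No law and the hybrid law are within distance $ke^{-L^2}\le1/m$.

In the hybrid, $\mu_j\sim U$ and $h_j=(1+\zeta_j)(1-\mu_j)$.
Here $\zeta_j$ is independent of $\mu_j$, takes each of the values $\pm1$ with probability $\rho$, and is $0$ otherwise.
In particular, $(\mu,\Gamma)$ has the same law in the hybrid as in the Yes market.
In part (ii), all heavy buyers look alike, so the algorithm's view can be simulated from $\Gamma$ alone and the comparison is complete.

For part (i), condition on $(\mu,\Gamma)$, and let $t_j=NMp_j(1-\mu_j)\le WM\pi\le1$.
We must compare $\Xi_j\sim\Poi(t_j)$ with $\Xi_j\sim\Poi((1+\zeta_j)t_j)$.
Given $\zeta_j$, the likelihood ratio at the value $\nu$ is $e^{-\zeta_jt_j}(1+\zeta_j)^\nu$.
With $\zeta'_j$ an independent copy of $\zeta_j$, the $\chi^2$-divergence of the hybrid law from the Yes law therefore satisfies
\[
1+\chi^2=\prod_{j\in J}\E e^{t_j\zeta_j\zeta'_j}=\prod_{j\in J}\big(1+4\rho^2(\cosh t_j-1)\big)\le\exp\big(4k\rho^2W^2M^2\pi^2\big).
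\]
By \eqref{eq:J}, the exponent is
\[
\frac{64W^4M^2\pi^2}{\gamma^2k}\le\frac{2560\,RHM^2\gamma^2}{\log^8m}=o(1).
\]

In both parts, the algorithm's views of the two markets are thus within total variation distance $o(1)$.
A certifier would accept the Yes market with probability at least $2/3$, and the No market with probability at most $1/3+o(1)$.
This is a contradiction for large $m$. \qed

\end{document}
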